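# Sharp Remainders for Treatment Effect Estimation in Semi-supervised Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-supervised (SS) estimation of (a) the average and (b) the quantile treatment effect from $n$ labeled records and $N\ge n$ records without the response. Chakrabortty and Dai (2022) showed that root-$n$ inference survives a wrong outcome model if the propensity score is learned faster than $n^{-1/2}$. For a propensity model of log-cardinality $H$, this requires $H=o(N/n)$. We replace their remainder by a smaller one, which for the average effect is minimax optimal, up to a constant, over working models with any given approximation errors. One estimator attains it without knowing those errors. Root-$n$ normal inference follows when *either* model is correct and has $H=o(\sqrt N\vee N/n)$, and this threshold is sharp. The correct model may be an outcome model far too large to be learned from $n$ labels. The upper bound also holds uniformly over quantile levels. Finally, for individual models, we reduce the SS problem to a fully labeled one with inflated noise.

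## 1. Introduction

In health records and genomics, treatments and covariates are often available for a large cohort, while the response is validated only on a small subsample. In this SS setting the cohort carries information about confounding, so it can reduce bias as well as variance. This article determines how much bias it can remove.

### 1.1. Problem setup

We observe a labeled set $\mathcal L$ of $n$ copies of $Z=(\mathbb Y,T,X)$ and an unlabeled set $\mathcal U$ of $N\ge n$ copies of $(T,X)$. Here $T\in\{0,1\}$ and $\mathbb Y=TY(1)+(1-T)Y(0)$. The covariate space is arbitrary. It, the distribution and the working models may all change with $n$.

**Assumption 1.1.** The records are independent and come from one population. Moreover, $T\perp\{Y(0),Y(1)\}\mid X$, and $\pi(X):=\mathbb E(T\mid X)\in[c_0,1-c_0]$ for a known $c_0\in(0,1/3]$.

**Causal parameters of interest.** The average treatment effect (ATE) and the quantile treatment effect (QTE) compare the means and the quantiles of $Y(1)$ and $Y(0)$. The two arms are symmetric, so we write $Y=Y(1)$ and study its mean $\mu_0$ and its $\tau$-quantile $\theta_0(\tau)$. Put $m(X)=\mathbb E(Y\mid X)$.

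**The benchmark.** Theorem 2.1 of Chakrabortty and Dai (2022), hereafter CD, expands a doubly robust SS estimator of $\mu_0$. If the nuisance estimators approach limits $\pi^*$ and $m^*$ at rates $s$ and $w$, the bias part of its remainder has order
$$sw+I(\pi^*\ne\pi)\,w+I(m^*\ne m)\,s.\tag{1.1}$$
CD measure the middle term in $L_1$, and their Theorem 3.1 gives the quantile analogue. Models with $e^{H_\pi}$ and $e^{H_m}$ elements have the standard rates $s(H_\pi)$ and $w(H_m)$, where
$$s(H)=1\wedge\sqrt{H/N},\qquad w(H)=1\wedge\sqrt{H/n}.$$

### 1.2. Related literature

**SS inference for treatment effects.** Cheng et al. (2021) and Zhang and Bradic (2022) gave earlier SS estimators of the ATE. Zhang et al. (2023) and Tian et al. (2024) obtain inference under misspecification with sparse parametric working models. Hirata et al. (2026) give uniform distributional inference with partly observed outcomes under product-rate conditions.

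**Beyond the product rate.** If only fitted functions and their error rates are available, the product rate is optimal (Jin and Syrgkanis, 2024). It can be beaten using smoothness (Liu et al., 2017) or, under conditions on the fits, calibration (van der Laan et al., 2024).

The closest work uses general function classes. Gu et al. (2026) remove the first-order stochastic error by balancing differences of class members. Gu (2026) treats two classes and covers the ATE, with tuning that depends on the error budgets. Hu and Simchi-Levi (2026) prove a matching lower bound in the partially linear model.

These three papers consider one fully labeled sample with bounded responses, where the threshold is $H=o(\sqrt n)$. They use local Rademacher complexity, whereas we use entropy, so the hypotheses are not nested. At $N=n$, formula (1.2) below has the order of the Hu–Simchi-Levi rate. Our subject is its dependence on two sample sizes.

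**Sources of the methods.** We build on the following ideas.

- Balancing one nuisance against the model for the other appears in Hirshberg and Wager (2021), Kim et al. (2022), Gu et al. (2026) and Gu (2026).
- Our training rule is a form of defensive forecasting (Vovk et al., 2005; Vovk, 2007; Farina and Perdomo, 2026). Okoroafor (2026) also uses geometrically scaled tests.
- Our payoffs adapt the device of Catoni (2012), and the multiscale step is Dudley's chaining.
- The lower bound uses the parametrization of Robins et al. (2009), with orthogonal hidden directions as in Hu and Simchi-Levi (2026).
- Theorem 2.3 uses moment matching for multilinear polynomials (Mossel et al., 2010). It was suggested by the comparison of erasure and symmetric channels (Polyanskiy and Wu, 2020).

### 1.3. Our contributions

(I) Let $a$ and $b$ be the $L_2$ distances of $\pi$ and $m$ from their models, and put $H=H_\pi\wedge H_m$. We replace (1.1) by
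$$s(H)w(H)+\{a\wedge s(H_m)\}\,w(H_m)+\{b\wedge w(H_\pi)\}\,s(H_\pi)+ab.\tag{1.2}$$
The product is now evaluated at the simpler model, and each indicator becomes a factor that can vanish. The last term covers the case where both models are wrong. Formula (1.2) is a special case of Theorem 2.1, which allows whole sequences of models. Theorem 2.2 gives the matching lower bound.

(II) For any individual model with bounded $m$ that is closed under shrinking $m$, we show that the SS minimax risk has the order of a supervised risk with $n+N$ records and inflated noise, up to an exponentially small term (Theorem 2.3).

(III) We obtain the improved remainder uniformly over quantile levels, without an initial quantile estimator (Theorem 3.1).

### 1.4. Organization of the rest of the article

Sections 2 and 3 treat the ATE and the QTE. Section 4 constructs the nuisance estimators and gives examples, and Section 5 discusses limitations. All proofs are in the Appendix.

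## 2. SS estimation for the ATE

Throughout this section we assume Assumption 1.1 and a known bound on $\mathbb E(Y^2\mid X)$, scaled so that $\mathbb E(Y^2\mid X)\le1$.

**Notations.** We write $\|\cdot\|$ for the population $L_2$ norm. The operators $\mathbb E_Z$ and $\mathbb E_X$ integrate over a fresh record, holding fitted functions fixed. The sample mean and variance over a data set $\mathcal S$ are $\mathbb E_{\mathcal S}$ and $\operatorname{var}_{\mathcal S}$. Positive constants $c,C$ depend only on the constants in the assumptions.

### 2.1. Working models and the remainder

A *sieve* is a nested sequence of nonempty finite sets of measurable functions, indexed by $k\ge0$, whose $k$th set has at most $\exp(2^k)$ elements. The analyst supplies a sieve $(\Pi_k)$ with values in $[c_0,1-c_0]$ and a sieve $(\mathcal M_k)$ with values in $[-1,1]$. Infinite models enter through nets (Section 4.2).

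The unknown approximation errors are
$$a_k=\min_{p\in\Pi_k}\|\pi-p\|,\qquad b_k=\min_{f\in\mathcal M_k}\|m-f\|,\qquad a_{-1}=b_{-1}=2.$$
Let $k_\pi$ be the least $k\ge0$ with $a_k\le\sqrt{2^k/N}$, and let $k_m$ be the least $k\ge0$ with $b_k\le\sqrt{2^k/n}$. Define
$$\alpha_k=a_{k-1}\wedge\sqrt{2^k/N},\qquad\beta_k=b_{k-1}\wedge\sqrt{2^k/n},\qquad r_{n,N}=\sum_{k=0}^{k_\pi\vee k_m}\alpha_k\beta_k.\tag{2.1}$$

The usual bias–variance rates for learning $\pi$ and $m$ are
$$s_N=\sqrt{2^{k_\pi}/N}\asymp\max_k\alpha_k,\qquad w_n=\sqrt{2^{k_m}/n}\asymp\max_k\beta_k.$$
The product rate multiplies these two maxima, whereas (2.1) multiplies only errors of the same complexity. We always have $r_{n,N}\le5s_Nw_n$, by Lemma A.1.

### 2.2. A family of SS estimators for $\mu_0$

Take $n$ even, dropping one label if necessary. Put $\ell=n/2$ and $L=\ell\lfloor N/n\rfloor\ge N/4$. Form two disjoint folds $(\mathcal L_1,\mathcal U_1)$ and $(\mathcal L_2,\mathcal U_2)$, each with $\ell$ labeled and $L$ unlabeled records.

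From fold 2, the procedure of Section 4.1 produces pairs of functions $(\gamma_t,m_t)$, $t=1,\dots,L$. They estimate $(1/\pi,m)$ and take values in $[1,1/c_0]\times[-1,1]$. Let $\bar\gamma=L^{-1}\sum_t\gamma_t$, and let $\hat m$ be *any* function into $[-1,1]$ computed from fold 2. Set
$$\xi=T\bar\gamma(X)\{Y-\hat m(X)\},\qquad\chi=T\bar\gamma(X)\hat m(X)+\frac1L\sum_{t=1}^L\{1-T\gamma_t(X)\}m_t(X),$$
$$\hat\mu^{(1)}=\mathbb E_{\mathcal L_1}\xi+\mathbb E_{\mathcal U_1}\chi.\tag{2.2}$$
Exchange the folds to obtain $\hat\mu^{(2)}$, and put $\hat\mu_{\rm SS}=(\hat\mu^{(1)}+\hat\mu^{(2)})/2$. The choice of $\hat m$ affects the variance but not the bias. With $\gamma_t\equiv1/\hat\pi$ and $m_t\equiv\hat m$, (2.2) has the form of CD's estimator.

**Theorem 2.1.** *For any two sieves,*
$$\hat\mu^{(1)}-\mu_0=(\mathbb E_{\mathcal L_1}-\mathbb E_Z)\xi+(\mathbb E_{\mathcal U_1}-\mathbb E_Z)\chi+B,\tag{2.3}$$
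*where $\mathbb P(|B|>Cz\,r_{n,N})\le e^{-z}$ for all $z\ge1$. Consequently,*
$$\mathbb E(\hat\mu_{\rm SS}-\mu_0)^2\le C(n^{-1}+r_{n,N}^2).$$
*If in both folds $\|\hat m-m^*\|=O_p(e_n)$ for a nonrandom $m^*$ with $|m^*|\le1$, then*
$$\hat\mu_{\rm SS}-\mu_0=\frac1n\sum_{i=1}^n\zeta(Z_i)+O_p\{r_{n,N}+n^{-1/2}(s_N+e_n)+N^{-1/2}\},\tag{2.4}$$
*where $\zeta(Z)=T\{Y-m^*(X)\}/\pi(X)+\mathbb E\,m^*(X)-\mu_0$.*

**Corollary 2.1.** *Suppose that $\sqrt n\,r_{n,N}\to0$, $\mathbb EY^4\le C$ and $\mathbb E\operatorname{var}(Y\mid X)\ge c$. Then*
$$\frac{\hat\mu^{(1)}-\mu_0}{(\ell^{-1}\operatorname{var}_{\mathcal L_1}\xi+L^{-1}\operatorname{var}_{\mathcal U_1}\chi)^{1/2}}\xrightarrow{d}\mathcal N(0,1).\tag{2.5}$$
*If also $n/N$, $s_N$ and $e_n$ tend to zero, then $\sqrt n(\hat\mu_{\rm SS}-\mu_0)/\|\zeta\|\xrightarrow{d}\mathcal N(0,1)$.*

**Corollary 2.2.** *For any $i,j\ge0$, put $H_\pi=2^i$, $H_m=2^j$, $a=a_i$ and $b=b_j$. Then $r_{n,N}$ is at most a constant times (1.2), and*
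$$r_{n,N}\le C\min\{a+s(H_\pi)w(H_\pi),\ b+s(H_m)w(H_m)\}.\tag{2.6}$$
*Conversely, suppose $a_k=1$ for $0\le k<i$ and $a_k=a\le1$ thereafter, and likewise for $(b_k,j,b)$. Then $r_{n,N}$ is at least each term of (1.2).*

**Remark 2.1 (Robustness).** Call a model *correct* if its approximation error is $o(n^{-1/2})$. We have
$$\sqrt n\,s(H)w(H)=\min\{\sqrt n,\ \sqrt H,\ H/\sqrt N,\ \sqrt{nH/N}\}.\tag{2.7}$$
Together with (2.6), this gives Table 1. Inference from (2.5) does not require knowing which row applies, and the wrong model is unrestricted.

*Table 1. Conditions for a bias of order $o(n^{-1/2})$.*

| Correct model | From (1.1) | From Theorem 2.1 |
|---|---|---|
| Propensity only | $H_\pi=o(N/n)$ | $H_\pi=o(\sqrt N\vee N/n)$ |
| Outcome only | not available | $H_m=o(\sqrt N\vee N/n)$ |
| Both | $H_\pi(H_m\wedge n)=o(N)$ | $H_\pi\wedge H_m=o(\sqrt N\vee N/n)$ |

**Remark 2.2 (Efficiency and arbitrary learners).** The function $\zeta$ is CD's influence function. Their variance comparisons, including efficiency when $m^*=m$, therefore hold under the last conclusion of Corollary 2.1.

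Fits $\tilde\pi$ and $\tilde m$ from any learner, trained on separate data, may also be placed in $\Pi_0$ and $\mathcal M_0$. Conditionally on those data, Corollary 2.2 with $i=j=0$ gives
$$r_{n,N}\le C\{\|\tilde\pi-\pi\|\,\|\tilde m-m\|+(nN)^{-1/2}\}.$$
Thus the usual doubly robust bound is retained.

### 2.3. Optimality

**Theorem 2.2.** *Let $N\ge n\ge2$. Let $(\bar a_k)_{k\ge0}$ and $(\bar b_k)_{k\ge0}$ be nonincreasing sequences in $[0,1]$, and compute $\bar r_{n,N}$ from them by (2.1). There are a covariate space and two sieves such that*
$$\inf_{\hat\mu}\sup_P\mathbb E_P(\hat\mu-\mu_0)^2\ge c\,(n^{-1}+\bar r_{n,N}^2).$$
*The supremum is over laws satisfying the assumptions of this section, with $a_k\le\bar a_k$ and $b_k\le\bar b_k$ for all $k$. The constant $c$ is absolute.*

Since (2.1) is monotone in the approximation errors, $\hat\mu_{\rm SS}$ attains this bound up to a constant. By (2.7) and the last part of Corollary 2.2, the threshold in Table 1 is sharp. If $H/(\sqrt N\vee N/n)\to\infty$, there are two exactly correct models of log-cardinality at most $H$ whose minimax risk is of larger order than $1/n$.

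Theorem 2.2 is a worst case over sieves, and a particular model may allow a faster rate. The next result applies model by model.

Let $\mathcal Q$ be a nonempty set of triples $(P_X,\pi,m)$ with $c_0\le\pi\le1-c_0$ and $|m|\le1/2$. Suppose it is closed under replacing $m$ by $tm$ for $t\in[0,1]$. Let $\mathfrak R(n,N)$ be the SS minimax mean squared error for $\mu_0$, over laws that satisfy the assumptions of this section and have their triple in $\mathcal Q$. Let $\mathfrak S_M(\sigma)$ be the minimax mean squared error over $\mathcal Q$ from $M$ fully labeled records $(TY,T,X)$ with $Y\in\{-\sigma,\sigma\}$.

**Theorem 2.3.** *With $M=n+N$,*
$$\tfrac38\,\mathfrak S_M\big(\sqrt{M/n}\big)-e^{-n/4}\ \le\ \mathfrak R(n,N)\ \le\ 2\,\mathfrak S_M\big(\sqrt{M/n}\big)\ \le\ \frac{2M}n\,\mathfrak S_M(1).$$

In particular, if the parametric rate is attainable in $\mathcal Q$ with $M$ labels, then it is attainable with any $n\le M/2$ labels and $M-n$ unlabeled records.

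### 2.4. Final SS estimator for the ATE

Repeat the construction for $(Y(0),1-T)$, using the propensity sieve $\{1-p:p\in\Pi_k\}$ and the same folds, and subtract. If both arms satisfy the assumptions, the expansions subtract and the two remainders add. The proof of Corollary 2.1 applies with $\xi$, $\chi$ and $\zeta$ replaced by their between-arm differences. Theorem 2.2 also holds for the ATE, because its construction has $Y(0)=0$.

## 3. SS estimation for the QTE

### 3.1. General construction and properties

No moment condition is needed here. Let $F$ and $F(\cdot\mid x)$ be the marginal and conditional distribution functions of $Y$.

**Assumption 3.1.** On a known fixed compact interval $\Theta$, $F$ has a $C$-Lipschitz derivative $f_Y$ with values in $[c,C]$. The level $\tau$ ranges over a set $\mathcal T\subset[F(\min\Theta)+c,\ F(\max\Theta)-c]$.

In this section, compute $r_{n,N}$ with
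$$b_k=\sup_{y\in\Theta}\min_{f\in\mathcal M_k}\|F(y\mid\cdot)-f\|.$$
The role of $\hat m$ is taken by a function $\hat G(y\mid x)$ computed from the training fold.

**Assumption 3.2.** In both folds, $\sup_{y\in\Theta}\|\hat G(y\mid\cdot)-G^*(y\mid\cdot)\|=o_p(1)$ for a nonrandom $G^*$. Both functions are nondecreasing in $y$ with values in $[0,1]$, and $y\mapsto\mathbb EG^*(y\mid X)$ is $C$-Lipschitz on $\Theta$.

The limit $G^*$ may be misspecified, and $\hat G\equiv0$ is allowed.

Let $y_1<\dots<y_J$, with $J=n+1$, be equally spaced points from $\min\Theta$ to $\max\Theta$. Run the procedure of Section 4.1 on fold 2 with responses $V_j=I(Y\le y_j)$. It returns weights $\gamma_t$ common to all $j$, and regressions $m_{t,j}$ that are nondecreasing in $j$.

Define $\hat F(y_j)$ by (2.2), with $(Y,m_t,\hat m)$ replaced by $(V_j,m_{t,j},\hat G(y_j\mid\cdot))$. Let $\hat\theta^{(1)}(\tau)$ be the least $y_j$ with $\hat F(y_j)\ge\tau$, or $y_J$ if there is none. Average over the two fold orders to obtain $\hat\theta_{\rm SS}(\tau)$. Write
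$$\xi_y=T\bar\gamma(X)\{I(Y\le y)-\hat G(y\mid X)\},\qquad\xi_y^*=T\{I(Y\le y)-G^*(y\mid X)\}/\pi(X).$$

**Theorem 3.1.** *Suppose Assumptions 1.1, 3.1 and 3.2 hold and $r_{n,N}\to0$. Then, uniformly in $\tau\in\mathcal T$ and with $\theta_0=\theta_0(\tau)$,*
$$\hat\theta^{(1)}(\tau)-\theta_0=-\frac{(\mathbb E_{\mathcal L_1}-\mathbb E_Z)\xi_{\theta_0}}{f_Y(\theta_0)}+O_p(r_{n,N}+N^{-1/2})+o_p(n^{-1/2}).$$
*If also $s_N\to0$, the same expansion holds for $\hat\theta_{\rm SS}(\tau)$ with numerator $(\mathbb E_{\mathcal L}-\mathbb E_Z)\xi^*_{\theta_0}$.*

**Corollary 3.1.** *Under Assumptions 1.1, 3.1 and 3.2, fix $\tau\in\mathcal T$. Suppose that $\sqrt n\,r_{n,N}\to0$, $n/N\to0$ and $\mathbb E\operatorname{var}\{I(Y\le\theta_0)\mid X\}\ge c$. Let $\hat f$ be the difference quotient of $\hat F$ between $\hat\theta^{(1)}$ and a grid point at a distance of order $n^{-1/4}$. Then*
$$\frac{\sqrt\ell\,\hat f\,(\hat\theta^{(1)}-\theta_0)}{(\operatorname{var}_{\mathcal L_1}\xi_{\hat\theta^{(1)}})^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$

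Thus the last column of Table 1 also applies to quantiles. When $s_N\to0$, the influence function is that of CD's Corollary 3.1.

### 3.2. Final SS estimator for the QTE

Apply the construction to both arms and subtract. If both satisfy the assumptions of Theorem 3.1, the two expansions subtract, uniformly in $\tau$.

## 4. Choice and estimation of the nuisance functions

### 4.1. Joint training

We treat $J$ responses at once. Let $V_1,\dots,V_J$ be functions of $Y$ with $\mathbb E(V_j^2\mid X)\le1$, and put $h_j=\mathbb E(V_j\mid X)$. Suppose $(h_1,\dots,h_J)$ takes values in a known compact convex set $\mathcal C\subset[-1,1]^J$, and let
$$b_k=\max_{j\ge1}\min_{f\in\mathcal M_k}\|h_j-f\|.$$
For the mean, $J=1$, $V_1=Y$ and $\mathcal C=[-1,1]$. For quantiles, $\mathcal C$ consists of the nondecreasing vectors in $[0,1]^J$.

Put $h_0=1/\pi$. A *forecast* is a point $g=(g_0,\dots,g_J)$ of $\mathcal D=[1,1/c_0]\times\mathcal C$. Its residuals are $\varepsilon_0=1-Tg_0$ and $\varepsilon_j=T(V_j-g_j)$ for $j\ge1$. With $\sigma=2/c_0$, every coordinate satisfies
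$$\mathbb E(\varepsilon_j\mid X)=\pi\,(h_j-g_j),\qquad\mathbb E(\varepsilon_j^2\mid X)\le\sigma^2,\qquad|h_j-g_j|\le\sigma.\tag{4.1}$$
Coordinate $0$ has sample size $n_0=L$ and models $\mathcal F_{0,k}=\{1/p:p\in\Pi_k\}$. Each coordinate $j\ge1$ has $n_j=\ell$ and $\mathcal F_{j,k}=\mathcal M_k$.

**Tests.** A *test on coordinate $j$* is a function $\psi(x,g)$ that is continuous in $g$ and satisfies $|\psi|\le1/(2\sigma)$. Its *payoff* on a record is
$$\Lambda=1+\psi\varepsilon_j+\psi^2(\varepsilon_j^2-\sigma^2)\ \ge\ 1/2.$$
Let $\Gamma=4\sigma^2/c_0$, and let $[\cdot]$ denote clipping to $[-1/(2\sigma),1/(2\sigma)]$. There are two kinds of test at level $k$.

1. *Fit tests.* On each coordinate $j$, take $\psi=\{f(x)-g_j\}/(2\Gamma)$ for every $f\in\mathcal F_{j,k}$.
2. *Cross tests.* For each ordered pair $(i,j)$ with exactly one entry equal to $0$, take on coordinate $j$
$$\psi=\pm\big[2^q\sqrt{n_i/n_j}\,\Delta\big],\qquad q=0,\dots,2k.$$
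Here $\Delta$ ranges over $f(x)-g_i$ and $f(x)-f'(x)$, with $f,f'\in\mathcal F_{i,k}$.

Put $k_0=\lceil\log_2\log(eJ)\rceil$, and use the levels $0\le k\le k_0\vee\lceil\log_2(4L)\rceil$. The tests of level $k$ share an initial capital of $2^{-k-1}$ equally.

**Procedure.** Let $d=L/\ell$, which is an integer. For $t=1,\dots,L$, do the following.

1. Let $\Psi_{t,j}(x,g)$ be the sum of the tests on coordinate $j$, weighted by their current capitals. For every $x$, choose $g_t(x)\in\mathcal D$ such that
$$\sum_{j=0}^J\Psi_{t,j}\{x,g_t(x)\}\,\{g_j-g_{t,j}(x)\}\le0\quad\text{for all }g\in\mathcal D.\tag{4.2}$$
2. Read the next unlabeled record. Multiply the capital of each test on coordinate $0$ by its payoff at $g_t(X)$.
3. If $d$ divides $t$, read the next labeled record. Multiply the capital of every other test by the average of its payoffs at $g_{t-d+1}(X),\dots,g_t(X)$.

Return $\gamma_t=g_{t,0}$ and $m_{t,j}=g_{t,j}$.

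The solutions of (4.2) are the fixed points of the continuous map $g\mapsto\operatorname{Proj}_{\mathcal D}\{g+\Psi_t(x,g)\}$, so one exists by Brouwer's theorem. The map is measurable in $x$ and the past data. The Kuratowski–Ryll-Nardzewski selection theorem therefore gives a measurable choice.

**Theorem 4.1.** *Under Assumption 1.1, for each $z\ge1$, with probability at least $1-e^{-z}$,*
$$\max_{j\ge1}\Big|\frac1L\sum_{t=1}^L\mathbb E_X\{(\pi\gamma_t-1)(h_j-m_{t,j})\}\Big|\le Cz\Big(r_{n,N}+\frac{\log J}{\sqrt{nN}}\Big)$$
*and*
$$\|\bar\gamma-1/\pi\|^2\le Cz\Big(s_N^2+\frac{\log J}N\Big).$$

**Remark 4.1 (The role of the two sample sizes).** A direct Bernstein bound on the labeled data would cost $2^k/n$, which gives only the supervised threshold. The cross tests instead magnify a propensity error by $\sqrt{L/\ell}$ and then clip it. The clipped-off part is of second order in that error, and the total cost falls to $2^k/\sqrt{nN}$.

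### 4.2. Examples

**Sparse models.** Let $X\in[-1,1]^p$. Suppose $\pi$ is logistic with $1\le q\le N$ nonzero coefficients, each at most $N$ in absolute value. Round the coefficients to multiples of $N^{-2}$ and clip the resulting functions to $[c_0,1-c_0]$. This gives a model with error at most $1/N$ and log-cardinality at most $Cq\log(pN)$. Arranging these models by $q$ gives a sieve, so $q$ need not be known.

Whatever the outcome regression, $\sqrt n\,r_{n,N}\to0$ if
$$q\log(pN)=o(\sqrt N\vee N/n).$$
No condition on the design covariance is needed. CD's Remark 2.2 requires $q\log p=o(N/n)$. For $N=n^{3/2}$, the permitted sparsity rises from $n^{1/2}$ to $n^{3/4}$, up to logarithms.

The same condition suffices for a sparse linear or logistic outcome regression with an arbitrary propensity score. For $N=n^3$, it permits nearly $n^2$ nonzero outcome coefficients with only $n$ labels.

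**Polynomial entropy.** Suppose $\pi$ lies in a known class with sup-norm entropy at most $C\epsilon^{-\varrho}$. Unions of nets give $a_k\le C2^{-k/\varrho}$ and $s_N\le CN^{-1/(2+\varrho)}$. At this rate, and with a wrong outcome model, (1.1) requires $N\gg n^{1+\varrho/2}$.

If $\varrho<2$, summing two geometric series in (2.1) gives
$$\sqrt n\,r_{n,N}\le CN^{-(2-\varrho)/(4+2\varrho)},$$
so every $N\ge n$ suffices. If $\varrho>2$, the sequences $\bar a_k=2^{-k/\varrho}$ and $\bar b_k=1$ give $\bar r_{n,N}\asymp N^{-1/(2+\varrho)}\wedge n^{-1/\varrho}$. For these approximation errors, Theorem 2.2 shows that $N\gtrsim n^{1+\varrho/2}$ is necessary in the worst case.

## 5. Concluding discussion

For general working models, unlabeled records raise the permitted complexity from $\sqrt n$ to $\sqrt N\vee N/n$, whichever nuisance is modeled correctly.

The results have several limits. The procedure enumerates the sieves and is not computationally efficient in general, and we report no numerical experiments. It needs a known overlap bound and, for the mean, a known bound on the conditional second moment. When the propensity score is not learned consistently, our normal limits use one fold for evaluation. Our lower bounds concern means, and we do not claim one for quantiles.

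## Appendix A. Technical details

### A.1. Preliminary lemmas

**Lemma A.1.**

*(i) For $k\le k_\pi$, $\sqrt{2^{k-1}/N}\le\alpha_k\le\sqrt{2^k/N}$ and $\sum_{l\le k}\sqrt{2^l/N}\le5\alpha_k$. For $k\ge k_\pi$, $\alpha_{k+1}=a_k\le\alpha_k$. The same statements hold for $(\beta,b,n,k_m)$.*

*(ii) For nonempty $I\subset\{0,\dots,k_\pi\vee k_m\}$, $\sum_I\alpha_k\beta_k\le5\max_I\alpha_k\max_I\beta_k$. Also, $r_{n,N}\ge\sup_{k\ge0}\alpha_k\beta_k\ge(nN)^{-1/2}$.*

*(iii) $r_{n,N}$ is nondecreasing in the approximation errors. Moreover, $r_{\ell,L}\le3r_{n,N}$ and $s_L\le2s_N$.*

*Proof.* Part (i) follows from the definition of $k_\pi$, the monotonicity of $a_k$ and a geometric sum.

For (ii), suppose by symmetry that $k_\pi\le k_m$. Then $\sum_I\beta_k\le5\beta_{\max I}$ by (i), which gives the first claim. Both sequences are nonincreasing from $k_m$ onwards, and $\alpha_0\beta_0=(nN)^{-1/2}$. This gives the second claim.

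For (iii), each term of (2.1) and its upper limit are monotone in the errors. Passing from $(n,N)$ to $(\ell,L)$ cannot increase $k_\pi$ or $k_m$. It multiplies $\alpha_k$ by at most $2$ and $\beta_k$ by at most $\sqrt2$. ∎

**Lemma A.2.** *Take a bounded number of families $\{f_y\}$ of functions, each nondecreasing in $y$ with values in $[0,C]$. Let $\mathcal G$ consist of the signed sums of at most four of their members. For an i.i.d. sample $\mathcal S$ of size $M$,*
$$\sup_{f\in\mathcal G}|(\mathbb E_{\mathcal S}-\mathbb E_Z)f|=O_p(M^{-1/2}).$$
*If $\delta_M\to0$, the supremum over $\{f\in\mathcal G:\|f\|\le\delta_M\}$ is $o_p(M^{-1/2})$. Both statements are uniform over the families and the law.*

*Proof.* Group the members of a family according to which interval of length $\epsilon^2$ contains $\mathbb E_Zf_y$. By monotone convergence, the infimum and supremum of each group form a bracket of $L_1$ width at most $\epsilon^2$. Its $L_2$ width is then at most $C\epsilon$.

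Hence $\mathcal G$ has bracketing numbers at most $(C/\epsilon)^C$, and its bracketing integral satisfies $\mathcal J(\delta)\le C\delta\sqrt{\log(C/\delta)}$. For a uniformly bounded class with $\|f\|<\delta$, Lemma 19.36 of van der Vaart (1998) gives
$$\mathbb E\sup_f\sqrt M\,|(\mathbb E_{\mathcal S}-\mathbb E_Z)f|\le C\mathcal J(\delta)\Big\{1+\frac{\mathcal J(\delta)}{\delta^2\sqrt M}\Big\}.$$
Take $\delta$ constant for the first claim, and $\delta=2\delta_M+1/M$ for the second. ∎

### A.2. Proof of Theorem 4.1

Throughout this proof, compute $\alpha_k,\beta_k,k_\pi,k_m$ and $r$ with $(\ell,L)$ in place of $(n,N)$. By Lemma A.1(iii), this changes only the constants in the conclusion.

For sequences of functions, define
$$\langle f,f'\rangle=\frac1L\sum_{t=1}^L\mathbb E_X(\pi f_tf'_t),\qquad\|f\|_*^2=\langle f,f\rangle.$$
A single function is read as a constant sequence. Let $u_j$ be the sequence $u_{t,j}=h_j-g_{t,j}$. Read a test as the sequence $\psi_t(x)=\psi\{x,g_t(x)\}$, and read $\Delta$ in the same way. The first quantity to be bounded is $\max_{j\ge1}|\langle u_0,u_j\rangle|$.

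**Step 1: the total capital is a supermartingale.** By (4.1), a payoff at $g_t$ on a fresh record has conditional mean at most $1+\mathbb E_X(\pi\psi_tu_{t,j})$.

At an unlabeled update, the expected change in total capital is therefore at most $\mathbb E_X\{\pi\Psi_{t,0}(X,g_t)u_{t,0}\}$. This is nonpositive by (4.2) with $g=(h_0,g_{t,1},\dots,g_{t,J})$.

The capitals on coordinates $j\ge1$ stay fixed during a block of $d$ rounds. At the labeled update ending the block, the expected change is thus at most
$$\frac1d\sum_{t\in\text{block}}\mathbb E_X\Big\{\pi\sum_{j\ge1}\Psi_{t,j}(X,g_t)u_{t,j}\Big\}.$$
This is nonpositive by (4.2) with $g=(g_{t,0},h_1,\dots,h_J)$.

Capitals are positive and initially sum to at most one. So the final capital $W$ of every test satisfies $\mathbb EW\le1$.

**Step 2: a population inequality for every test.** Fix a test on coordinate $j$, with initial capital $W_0$. Write $x=\psi\varepsilon_j$ and $A=1+x+x^2\ge3/4$. Since $A(1-x+x^2)\ge1$ and $\Lambda=A-\sigma^2\psi^2\ge1/2$,
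$$\frac1\Lambda=\frac1A+\frac{\sigma^2\psi^2}{A\Lambda}\le1-x+x^2+\frac83\sigma^2\psi^2.$$
Put $D_t=\mathbb E_X\{\pi(\psi_tu_{t,j}-\Gamma\psi_t^2)\}$. By (4.1) and $\pi\ge c_0$, the conditional mean of $1/\Lambda$ at $g_t$ is at most $1-D_t\le e^{-D_t}$.

At a labeled update, convexity of $1/x$ gives the bound $1-\bar D\le e^{-\bar D}$ for the reciprocal of the averaged payoff. Here $\bar D$ is the block average of $D_t$, which is determined before that labeled record is read.

In either case, multiplying over the updates gives $\mathbb E(e^SW_0/W)\le1$, where
$$S=n_j\{\langle\psi,u_j\rangle-\Gamma\|\psi\|_*^2\}.$$
By Step 1 and the Cauchy–Schwarz inequality, $\mathbb E\{(e^SW_0)^{1/2}\}\le1$. Markov's inequality then gives
$$\mathbb P\{S>3\log(1/W_0)+2z\}\le W_0e^{-z}.$$

There are at most $CJ(2k+1)\exp(2^{k+1})$ tests of level $k$, so $\log(1/W_0)\le C2^k$ when $k\ge k_0$. Summing the last display over all tests shows that, with probability at least $1-e^{-z}$, every test of level $k\ge k_0$ satisfies
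$$\langle\psi,u_j\rangle\le\Gamma\|\psi\|_*^2+Cz2^k/n_j.\tag{A.1}$$
The rest of the proof is deterministic on this event.

**Step 3: the two kinds of test.** For a fit test,
$$\langle\psi,u_j\rangle-\Gamma\|\psi\|_*^2=(\|u_j\|_*^2-\|h_j-f\|_*^2)/(4\Gamma).$$
Hence
$$\|u_j\|_*^2\le\|h_j-f\|^2+Cz2^k/n_j\qquad(f\in\mathcal F_{j,k}).\tag{A.2}$$

For a cross test, put $\eta=2^q\sqrt{n_i/n_j}$. We have $|y-[y]|\le2\sigma y^2$ and $|u_{t,j}|\le\sigma$. Applying (A.1) with both signs gives
$$\eta|\langle\Delta,u_j\rangle|\le(\Gamma+2\sigma^2)\eta^2\|\Delta\|_*^2+Cz2^k/n_j.$$
Because $n_in_j=\ell L$, this reads
$$|\langle\Delta,u_j\rangle|\le\frac C{\sqrt{\ell L}}\big\{z2^{k-q}+2^qn_i\|\Delta\|_*^2\big\}.\tag{A.3}$$

Put $k_1=k_\pi\vee k_0$ and $k_2=k_m\vee k_0$. These levels are in use, since $a_k\le1$, $b_k\le2$ and $\ell\le L$. The distance from $h_0$ to $\mathcal F_{0,k}$ is at most $a_k/c_0^2$. Thus (A.2) gives
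$$\|u_0\|_*^2\le Cz2^{k_1}/L,\qquad\|u_j\|_*^2\le Cz2^{k_2}/\ell\quad(j\ge1).\tag{A.4}$$
By Jensen's inequality, $\|\bar\gamma-1/\pi\|^2\le\|u_0\|_*^2/c_0$. As $2^{k_0}\le2\log(eJ)$, this proves the second assertion.

**Step 4: chaining.** Fix $j\ge1$ and suppose $k_\pi\le k_m$. Let $f_k\in\mathcal F_{0,k}$ be closest to $h_0$, and write
$$u_{t,0}=(f_{k_1}-g_{t,0})+\sum_{k=k_1+1}^{k_2}(f_k-f_{k-1})+(h_0-f_{k_2}).$$
We bound the absolute inner product of each piece with $u_j$.

*First piece.* Its squared norm is at most $Cz2^{k_1}/L$, by (A.4) and $a_{k_1}\le\sqrt{2^{k_1}/L}$. So (A.3) with $q=0$ bounds its contribution by
$$\frac{Cz2^{k_1}}{\sqrt{\ell L}}\le Cz\Big\{\alpha_{k_\pi}\beta_{k_\pi}+\frac{\log(eJ)}{\sqrt{\ell L}}\Big\},\tag{A.5}$$
where we used Lemma A.1(i).

*Links.* If $k_1<k\le k_2$, then $k_\pi<k\le k_m$. Both $f_k$ and $f_{k-1}$ lie in $\mathcal F_{0,k}$, and $\|f_k-f_{k-1}\|_*\le Ca_{k-1}$.

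Let $q$ be the largest integer in $[0,2k]$ with $a_{k-1}\le2^{-q}\sqrt{2^k/L}$. It exists because $k>k_\pi$. By (A.3), the link contributes at most $Cz2^{k-q}/\sqrt{\ell L}$.

- If $q<2k$, maximality of $q$ bounds this by $Cz\,a_{k-1}\sqrt{2^k/\ell}\le Cz\alpha_k\beta_k$.
- If $q=2k$, it equals $Cz2^{-k}/\sqrt{\ell L}$.

The links therefore contribute at most $Czr$ in total.

*Last piece.* By the Cauchy–Schwarz inequality and (A.4), it contributes at most $Cz\,a_{k_2}\sqrt{2^{k_2}/\ell}$. This is at most $Cz\alpha_{k_m}\beta_{k_m}$ if $k_2>k_1$, and it is bounded by (A.5) if $k_2=k_1$.

Adding the pieces gives $|\langle u_0,u_j\rangle|\le Cz\{r+(\ell L)^{-1/2}\log J\}$.

If $k_m<k_\pi$, expand $u_j$ along the best approximations of $h_j$ instead, and use the cross tests on coordinate $0$. The argument is the same with $(0,L,a_k,k_\pi)$ and $(j,\ell,b_k,k_m)$ exchanged. ∎

### A.3. Proof of Theorem 2.1

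Equation (2.3) holds with $B=\mathbb E_Z\xi+\mathbb E_Z\chi-\mu_0$. By Assumption 1.1 the terms involving $\hat m$ cancel, leaving
$$B=\frac1L\sum_t\mathbb E_X\{(\pi\gamma_t-1)(m-m_t)\}.$$
Theorem 4.1 with $J=1$ gives the tail bound, and hence $\mathbb EB^2\le Cr_{n,N}^2$.

Given fold 2, we have $\mathbb E_Z\xi^2\le C$ and $|\chi|\le C$. The two centered averages in (2.3) thus have variances at most $C/n$ and $C/N$. This proves the risk bound.

For (2.4), let $\xi^*=T\{Y-m^*(X)\}/\pi(X)$, so that $\zeta=\xi^*-\mathbb E\xi^*$. The bound on $\mathbb E(Y^2\mid X)$ and Theorem 4.1 give
$$\|\xi-\xi^*\|\le C(\|\bar\gamma-1/\pi\|+\|\hat m-m^*\|)=O_p(s_N+e_n).$$
Chebyshev's inequality, applied given fold 2, yields
$$(\mathbb E_{\mathcal L_1}-\mathbb E_Z)(\xi-\xi^*)=O_p\{n^{-1/2}(s_N+e_n)\}.$$
Substitute this into (2.3) and average over the two folds. ∎

### A.4. Proofs of Corollaries 2.1 and 2.2

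For Corollary 2.1, condition on fold 2. The two averages in (2.3) are independent, and their summands have bounded fourth moments. Moreover,
$$\operatorname{var}_Z\xi\ge\mathbb E_X\{\pi\bar\gamma^2\operatorname{var}(Y\mid X)\}\ge c.$$
The Berry–Esseen theorem gives a normal approximation with error $O(n^{-1/2})$, uniformly over fold 2. Both sample variances have error $o_p(1)$ by Chebyshev's inequality, and $B=o_p(n^{-1/2})$. This proves (2.5). The last assertion follows from (2.4) and Lyapunov's theorem.

For Corollary 2.2, suppose $i\le j$; the other case is symmetric. Apply Lemma A.1(ii) on three ranges of $k$.

- For $k\le i$, $\alpha_k\le2s(H_\pi)$ and $\beta_k\le2w(H_\pi)$.
- For $i<k\le j$, $\alpha_k\le2\{a\wedge s(H_m)\}$ and $\beta_k\le2w(H_m)$.
- For $k>j$, $\alpha_k\le a$ and $\beta_k\le b$.

This gives (1.2). Splitting only at $i$, or only at $j$, gives (2.6). For the converse, use $r_{n,N}\ge\alpha_k\beta_k$ at $k=i\wedge j$, $k=j$, $k=i$ and $k\to\infty$. ∎

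### A.5. Proof of Theorem 2.2

Drop the bars, and take $Y(0)=0$ and $Y\in\{-1,1\}$. We use Le Cam's bound in the following form. Suppose $\mu_0=0$ under one law and $\mu_0=\Delta$ under every component of a mixture. If the $\chi^2$ divergence of the mixed sample law from the first sample law is at most $1$, then the minimax risk is at least $\Delta^2/8$.

If $r_{n,N}\le n^{-1/2}$, take $\Pi_k=\{1/2\}$ and $\mathcal M_k=\{0,(4n)^{-1/2}\}$. The two resulting laws have $1+\chi^2=\{1+1/(8n)\}^n\le2$, which proves the claim. It remains to construct sieves with risk at least $c\,r_{n,N}^2$.

**Amplitudes.** Suppose $k_\pi\le k_m$, and fix $\kappa\in(0,1/40]$. For $k_\pi\le k\le k_m$, set
$$\delta_k=\kappa\{\alpha_k-\alpha_{k+1}I(k<k_m)\},\qquad\delta'_k=\kappa\sqrt{2^k/n}.$$
Set both to zero for other $k$. By Lemma A.1(i), they are nonnegative and satisfy
$$\delta_k\le\kappa\sqrt{2^k/N},\quad\delta_k'\le\kappa\sqrt{2^k/n},\quad\sum_{l>k}\delta_l\le5\kappa a_k,\quad\sum_{l>k}\delta'_l\le5\kappa b_k.\tag{A.6}$$
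The last two bounds include $k=-1$.

Put $\Delta=\sum_k\delta_k\delta_k'$. Exchanging the order of summation gives
$$\kappa^2\sum_{k=k_\pi}^{k_m}\alpha_k\beta_k\le\sum_k\delta_k'\sum_{l\ge k}\delta_l\le4\Delta.$$
The terms of (2.1) with $k<k_\pi$ total at most $5\alpha_{k_\pi}\beta_{k_\pi}$. Hence $\Delta\ge\kappa^2r_{n,N}/24$.

If $k_m<k_\pi$, exchange the roles of the two sequences. Both (A.6) and this bound on $\Delta$ still hold.

**Laws and sieves.** Let $p_k=2^{\lfloor2^{k-1}\rfloor}$. The covariate $X$ has coordinates $X_{k,i}\in\{-1,1\}$, for $k\le k_\pi\vee k_m$ and $1\le i\le p_k$. Under the null law, $X$ is uniform, $\pi=1/2$ and $m=0$.

For a sequence of indices $(i_k)$, put
$$u=\sum_k\delta_kX_{k,i_k},\qquad v=\sum_k\delta_k'X_{k,i_k}.$$
By (A.6), $|u|,|v|\le1/4$. The corresponding alternative gives $X$ the density $1+u$ relative to the uniform law, and has $\pi=1/(2+2u)$ and $m=v$. Thus $\pi\in[2/5,2/3]$, and $\mu_0=\mathbb E_0\{(1+u)v\}=\Delta$.

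Let $\Pi_k$ and $\mathcal M_k$ contain the functions obtained by truncating $u$ and $v$ at any level up to $k$, including the empty sum. Each set has at most
$$1+\sum_{l\le k}2^{2^l-1}\le2^{2^k}$$
elements, so these are sieves. The map $u\mapsto1/(2+2u)$ is $1$-Lipschitz on $[-1/4,1/4]$. By (A.6), all these laws therefore have approximation errors at most $a_k$ and $b_k$.

**Divergence.** The likelihood ratio is $1+2(1-T)u+TYv$ for a labeled record, and $1+2(1-T)u$ for an unlabeled one. For two alternatives, the null inner products of these ratios are, respectively,
$$1+2\mathbb E_0u\tilde u+\tfrac12\mathbb E_0v\tilde v\qquad\text{and}\qquad1+2\mathbb E_0u\tilde u.$$
Mix over independent uniform indices $i_k$. By (A.6) and $n\le N$,
$$1+\chi^2\le\mathbb E\exp\Big\{5\kappa^2\sum_k2^kI(i_k=\tilde i_k)\Big\}\le\exp\Big\{\sum_{k\ge0}\frac{e^{5\kappa^22^k}-1}{p_k}\Big\}.$$
The last series tends to zero with $\kappa$, by dominated convergence. A small absolute $\kappa$ therefore gives $\chi^2\le1$. ∎

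### A.6. Proof of Theorem 2.3

Let a polynomial $P$ be affine in each of several independent random vectors with covariance matrices $\Sigma_i$. Expanding about their means gives
$$\mathbb EP^2=\sum_Sc_S^\top\Big(\bigotimes_{i\in S}\Sigma_i\Big)c_S,\tag{A.7}$$
where the coefficients $c_S$ depend only on $P$ and the means. So $\mathbb EP^2$ cannot increase if we keep the means and decrease each $\Sigma_i$ in the positive semidefinite order. We apply this conditionally on all $(T_i,X_i)$, with $P$ equal to an estimator minus $\mu_0$. Randomized estimators are allowed, by Jensen's inequality.

Dividing the responses by $t\ge1$ and using the closure property of $\mathcal Q$ shows that
$$\mathfrak S_M(t\sigma)\le t^2\,\mathfrak S_M(\sigma)\qquad(\sigma\ge1/2).\tag{A.8}$$
This gives the last inequality of the theorem.

**Upper bound.** Put $\rho=n/M$. Any estimator based on responses $\pm\rho^{-1/2}$ is a multilinear polynomial in the treated responses.

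Suppose first that labels are revealed by independent Bernoulli($\rho$) indicators $R_i$. Evaluate the polynomial at $R_iY_i/\rho$. These variables have conditional means $m(X_i)$ and second moments at most $1/\rho$. By (A.7), the risk does not increase.

From the actual SS sample we can simulate this design conditionally on $\sum_iR_i\le n$. To do so, permute the records at random and hide a suitably distributed number of randomly chosen labels. The conditioning event has probability at least $1/2$, because an integer mean of a binomial law is a median. Hence the risk at most doubles.

**Lower bound.** Now put $\rho=2n/M\le1$. Clip an SS estimator to $[-1/2,1/2]$ and apply it under Bernoulli($\rho$) labeling, with $Y=\pm1$ and $Y(0)=0$. Use the first $n$ labels, and return $0$ if there are fewer. By Chernoff's bound, this adds at most $e^{-n/4}$ to its maximal risk.

Treat the indicators $R_i$ of untreated records as auxiliary randomness. For a treated record, $(R_i,R_iY_i)$ takes three affinely independent values. The estimator is therefore a polynomial that is affine in each such pair.

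Substitute $(\rho,\rho\tilde Y_i)$ for the pair, where $\tilde Y_i=\pm\sigma_0$ has conditional mean $m(X_i)$ and $\sigma_0^2=3/(4\rho)$. The means agree. For all real $a$ and $b$, conditioning on $R_i$ gives
$$\operatorname{var}(aR_i+bR_iY_i)\ge b^2\rho\{1-m(X_i)^2\}\ge b^2\rho^2\sigma_0^2\ge\operatorname{var}(a\rho+b\rho\tilde Y_i).$$
By (A.7), $\mathfrak S_M(\sigma_0)\le\mathfrak R(n,N)+e^{-n/4}$. Since $\sigma_0^2=3M/(8n)$, (A.8) completes the proof. ∎

### A.7. Proofs of Theorem 3.1 and Corollary 3.1

Condition on fold 2, and put $\mathbb Z(y)=(\mathbb E_{\mathcal L_1}-\mathbb E_Z)\xi_y$. As in (2.3),
$$\hat F(y_j)-F(y_j)=\mathbb Z(y_j)+(\mathbb E_{\mathcal U_1}-\mathbb E_Z)\chi_j+B_j.$$
Theorem 4.1 gives $\max_j|B_j|=O_p(r_{n,N}+N^{-1/2})$, since $\log J\le C\sqrt n$.

The function $\chi_j$ is a signed sum of three terms: $T\bar\gamma\hat G(y_j\mid X)$, $L^{-1}\sum_tm_{t,j}$ and $L^{-1}\sum_tT\gamma_tm_{t,j}$. Each is nonnegative, bounded and nondecreasing in $j$. Likewise, $\xi_y$ is a difference of two monotone families. Lemma A.2 therefore gives
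$$\max_j|\hat F(y_j)-F(y_j)-\mathbb Z(y_j)|=O_p(r_{n,N}+N^{-1/2}),\qquad\sup_y|\mathbb Z(y)|=O_p(n^{-1/2}).\tag{A.9}$$

Write $\hat\theta=\hat\theta^{(1)}(\tau)$. By (A.9) and Assumption 3.1, with probability tending to one, every $\hat\theta$ has a preceding grid point $\hat\theta^-$ and
$$\hat F(\hat\theta^-)<\tau\le\hat F(\hat\theta)\quad\text{for all }\tau\in\mathcal T.\tag{A.10}$$
As $f_Y\ge c$ and the mesh is $O(1/n)$, it follows that $\sup_\tau|\hat\theta-\theta_0|=O_p(n^{-1/2}+r_{n,N})$.

Assumptions 3.1 and 3.2 give $\|\xi_y-\xi_{y'}\|\le C|y-y'|^{1/2}+o_p(1)$, uniformly on $\Theta$. By Lemma A.2, $\mathbb Z(y)-\mathbb Z(\theta_0)=o_p(n^{-1/2})$ for $y\in\{\hat\theta^-,\hat\theta\}$, uniformly in $\tau$. For both values of $y$, a Taylor expansion of $F$ and (A.9) now give
$$\hat F(y)-\tau=f_Y(\theta_0)(\hat\theta-\theta_0)+\mathbb Z(\theta_0)+O_p(r_{n,N}+N^{-1/2})+o_p(n^{-1/2}).$$
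By (A.10), the left side is negative for one value and nonnegative for the other. This proves the first expansion.

If $s_N\to0$, Theorem 4.1 and Assumption 3.2 give $\sup_y\|\xi_y-\xi_y^*\|=o_p(1)$. Lemma A.2 then lets us replace $\xi_y$ by $\xi_y^*$ at a uniform cost of $o_p(n^{-1/2})$. Averaging over the folds completes the proof of Theorem 3.1.

For Corollary 3.1, the variables $\xi_{\theta_0}$ are bounded, and given fold 2 their variance is at least $c$. The Berry–Esseen theorem applies as in Section A.4. By (A.9) and the Lipschitz condition, $\hat f=f_Y(\theta_0)+O_p(n^{-1/4})$.

Finally, put $h=n^{-1/4}$. With probability tending to one, $|\hat\theta-\theta_0|\le h$, and then
$$\mathbb E_{\mathcal L_1}|\xi_{\hat\theta}-\xi_{\theta_0}|\le C\,\mathbb E_{\mathcal L_1}\{I(|Y-\theta_0|\le h)+\hat G(\theta_0+h\mid X)-\hat G(\theta_0-h\mid X)\}.$$
The right side is $o_p(1)$ by Markov's inequality. The sample variance is therefore consistent, and Slutsky's lemma finishes the proof. ∎
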